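\documentclass[prx,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Sharp thresholds for predicting continuous-time renewal processes with finite quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Quantum devices can simulate some continuous-time renewal processes exactly with a memory of finite entropy. We ask when a device with such a memory, and no external clock, can instead watch a process and sample its correct conditional future on request. We give a complete answer for renewal processes whose hazard rate is positive, nondecreasing and regular in its growth. Exact prediction with finite memory is possible classically if and only if the hazard grows at most linearly, and quantumly if and only if it grows at most exponentially. If the waiting time is bounded, every predictor of countable dimension has worst-case error at least $1/2$. For uniform waiting times, which can be simulated with $1.28$ qubits, prediction with mean error $\varepsilon$ costs $\frac12\log_2(1/\varepsilon)$ qubits to leading order. Our construction also gives exact finite-memory predictors for non-renewal neuron models with exponentially fading memory. We bound the cost of exact renewal predictors from below through a von Neumann entropy version of Zygmund's inequality, and show that the two bounds agree to leading order on an explicit family.
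\end{abstract}
\maketitle

A model can be put to two uses. It can stand in for a system and produce artificial data with the right statistics. It can also be placed beside the system, follow what the system actually does, and forecast what will happen next. We call the first device a \emph{simulator} and the second a \emph{predictor}. Both must carry information from the past to the future.

Computational mechanics \cite{crutchfield,shalizi} quantifies this information. Its central object, the $\varepsilon$-machine, serves both purposes, since its state can be updated equally well from its own output or from an observed one. For a continuous-time renewal process this state is essentially the time since the last event, and its entropy is infinite unless the process is Poisson \cite{marzen}. Quantum models can store less \cite{gu}. Elliott and Gu \cite{eg} constructed quantum simulators of renewal processes, proved that their memory is finite in two examples, and suggested that this is typical. Later work treated semi-Markov processes \cite{egg} and the dimension of the memory \cite{extreme,coarse}. A related clock underlies a recent advantage for quantum world models \cite{world}.

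These quantum devices do not automatically serve both purposes. A simulator updates its memory through the back-action of the measurement that produces its output. That outcome cannot be forced to agree with an external process. To forecast an observed process, one prepares the simulator in a state that depends on the exact time since the last event. Something else must have stored that time. Whether the whole task of prediction can be done with finite memory is therefore a separate question.

Devices driven by external data have been studied in discrete time \cite{thompson,agents,ng}. It is known there that two pasts need orthogonal memories if suitable further inputs make their futures perfectly distinguishable \cite{thompson,agents}. It is also known that time-covariant processing cannot improve a clock \cite{janzing}. Our impossibility results build on these two ideas.

Here we find the thresholds for finite-memory prediction of renewal processes with regular, nondecreasing hazard rates. Classical predictors reach as far as waiting times with Gaussian tails. Quantum predictors reach as far as the doubly exponential tails of the Gompertz law, and no further. We first identify an obstruction that applies to every renewal process. We then build quantum predictors, bound the memory that any of them needs, and treat the classical case. The two examples of Ref.~\cite{eg} fall on opposite sides: the infinite advantage survives for the delayed Poisson process, and is lost for the uniform process. The proofs are in the technical appendix.

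{\bf Framework.} We consider stationary point processes. A past $x$ is specified by the ages $A_1<A_2<\dots$ of all previous events, and $P_x$ is the conditional law of the future. We write $d(\cdot,\cdot)=\frac12\|\cdot-\cdot\|_1$ for total variation and trace distance. The Shannon entropy $H$, the von Neumann entropy $S$ and $\log$ are in base two.

A \emph{predictor} has a separable Hilbert space as its memory, with a state $\rho(x)$ that depends measurably on the past. Between events, the state evolves under a semigroup of channels $\Lambda_t$, and varies continuously in trace norm. At each event a fixed channel is applied. When a forecast is requested, a fixed measurement is made, which may destroy the memory. The predictor is \emph{exact} if the outcome has law $P_x$ for almost every $x$. As in Refs.~\cite{gu,eg}, its cost is the entropy of the steady state $\bar\rho=\EE\rho(x)$.

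The dynamics does not depend on time, so any clock that the device uses is part of its memory. The device receives nothing from the source except the observed events, so it holds no oracular information.

A \emph{classical predictor} has a countable set of states. Between events it follows a Markov transition function with $p_t(y,y)\to1$ as $t\to0$. Its updates and its readout may be random. Like a quantum predictor, it need only sample from $P_x$, so it is not subject to the optimality theorem for $\varepsilon$-machines. We write $M_q$ and $M_c$ for the infimal costs of exact quantum and classical predictors, with value $\infty$ if none exists. Clearly $M_q\le M_c$.

A renewal process has independent waiting times with density $\phi$ and finite mean $1/\mu$. Its survival probability is $\Phi(t)=\int_t^\infty\phi$, and its maximal waiting time is $\tau=\sup\{t:\Phi(t)>0\}\le\infty$. Its \emph{hazard rate} is $h=\phi/\Phi$. The age $T=A_1$ has density $\mu\Phi$. At age $t<\tau$, the time $r$ until the next event has law and survival probability
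\begin{equation}
P_t(dr)=\frac{\phi(t+r)}{\Phi(t)}dr,\qquad \Phi_t(r)=\frac{\Phi(t+r)}{\Phi(t)}.
\end{equation}
Later waiting times are independent of the past, so it suffices to forecast $r$.

Since $T$ is independent of the earlier waiting times, we may average over them. This leaves the cost unchanged and does not increase errors. A predictor of a renewal process then reduces to a continuous orbit $\rho_t=\Lambda_t(\rho_0)$ and a measurement. Let $e(t)$ be the distance between $P_t$ and the outcome law for $\rho_t$. The \emph{worst-case error} is $\sup_{t<\tau}e(t)$, and the \emph{mean error} is $\EE e(T)$. Since $t\mapsto P_t$ is continuous, an exact predictor has $e(t)=0$ for every $t<\tau$.

Our main result is the following.

\begin{theorem}\label{main}
Let a renewal process have a hazard rate that is continuously differentiable and nondecreasing on $[0,\tau)$, with $h(0)>0$. Suppose that $h'$ and $h'/h$ have limits in $[0,\infty]$ as $t\uparrow\tau$. Then
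\begin{align*}
M_c<\infty&\iff \tau=\infty\ \text{and}\ h(t)=O(t),\\
M_q<\infty&\iff \tau=\infty\ \text{and}\ \ln h(t)=O(t).
\end{align*}
When either condition fails, no exact predictor of the corresponding kind exists, whatever its entropy.
\end{theorem}

The results from which this follows hold under weaker assumptions, and we present them in turn.

{\bf An obstruction to prediction.} A simulator can amplify small differences between memory states, because its evolution is conditioned on the absence of an event. A predictor cannot. Any time resolution that it will need at a late age must be present at every earlier age. The relevant quantity is therefore the uniform modulus of continuity
\begin{equation}
\omega(\delta)=\sup\{d(P_s,P_t):s,t<\tau,\ |s-t|\le\delta\}.
\end{equation}

\begin{theorem}\label{obstruction}
For every renewal process:

(i) Every predictor has worst-case error at least $\omega(0^+)/2$.

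(ii) If $\tau<\infty$, then $\omega(0^+)=1$.

(iii) If $\omega(0^+)<1/6$, then $\Phi(t)\ge\exp(-Ce^{Ct})$ for some constant $C$ and all $t\ge0$.

(iv) If $\omega(0^+)=0$ and $\EE\log(1+T)<\infty$, there are predictors of finite cost with arbitrarily small worst-case error.
\end{theorem}

The proof is in Appendix A. Under the stated moment condition, uniform continuity of $t\mapsto P_t$ is thus necessary and sufficient for arbitrarily accurate prediction. The cost in (iv) may diverge as the error vanishes. We next show how to reach zero error at finite cost.

{\bf Building quantum predictors.} The basic component is a particle on a line. At each event it is prepared in a flat wave packet of width $\delta$, which then moves at unit speed. At age $a$ its wavefunction is
\begin{equation}\label{packet}
\psi_a=\delta^{-1/2}\,\mathbf 1_{[a,a+\delta]}.
\end{equation}
A position measurement locates $a$ to within $\delta$ with certainty. Packets of nearby ages overlap, so the entropy of the particle exceeds that of $\fl{a/\delta}$ by only a constant.

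No single width gives an exact forecast. We therefore choose the width at random, and let each finer width correct the error left by the coarser ones. This is in the spirit of Kalikow's representation of processes as random Markov chains \cite{kalikow}, and of Bernoulli factories \cite{keane,nacu}.

The construction applies beyond renewal processes. Fix the laws $P_x$ on a set of pasts of full probability. For a nonempty subset $B$, there is a greatest measure lying below every $P_x$ with $x\in B$. We call one minus its mass the \emph{defect} of $B$. Let $\Omega_n(\delta)$ be the supremum of the defects of sets on which each of $A_1,\dots,A_n$ varies by at most $\delta$. For renewal processes we write $\Omega=\Omega_1$, and note that $\omega\le\Omega$.

\begin{theorem}\label{construction}
Consider any stationary point process, a time $\ell>0$, and integers $1\le n_0\le n_1\le\dots$. Let $1=\eta_{-1}\ge\eta_0\ge\dots$ tend to zero, with $\eta_j\ge\Omega_{n_j}(2^{1-j}\ell)$. Put $w_j=\eta_{j-1}-\eta_j$. Then there is an exact predictor with
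\begin{equation}\label{general}
S(\bar\rho)\le H(w)+\sum_{j\ge0}w_j\sum_{i=1}^{n_j}\big[H(\fl{A_i/\ell})+j+2.2\big].
\end{equation}
In particular, for a renewal process with $D=\sum_{j\ge0}\Omega(2^{1-j}\ell)<\infty$,
\begin{equation}\label{upper}
M_q\le H(\fl{T/\ell})+D+\log(1+D)+4.
\end{equation}
\end{theorem}

\begin{corollary}\label{sufficient}
Let a renewal process have $\tau=\infty$ and $\EE\log(1+T)<\infty$. Suppose that $\ln h$ is Lipschitz on some $[t_0,\infty)$. If $t_0>0$, suppose also that $\phi$ has bounded variation. Then $M_q<\infty$.
\end{corollary}

Both are proved in Appendix B. The corollary allows the density to have jumps and to vanish on intervals.

{\bf Memory of quantum predictors.} We now ask how much of the term $D$ in Eq.~\eqref{upper} is unavoidable. The usual lower bound on memory is the excess entropy \cite{shalizi,gu}, which weights each age by its probability. It cannot detect that a sharp feature at a rare, late age burdens all earlier ages. Instead, for $\tau=\infty$ and $L>0$, define
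\begin{equation}
Z(L)=\frac{\log e}{2}\sup_{\substack{s\ge L\\0<\epsilon<L}}
\left\|\int_\epsilon^L(P_{s+u}-P_{s-u})\frac{du}{u}\right\|_1 .
\end{equation}
Like $D$, this adds up the change in the forecast over all scales of resolution.

\begin{theorem}\label{lower}
There is a universal constant $c$ such that every renewal process with $\tau=\infty$ satisfies
\begin{equation*}
M_q\ge\int_0^\infty\!\mu L\phi(L)\big[Z(L)-\log(1+Z(L))-c\big]_+dL,
\end{equation*}
where the bracket is infinite when $Z(L)$ is.
\end{theorem}

The bound covers mixed memory states and dissipative dynamics. An example below shows that the coefficient of $Z$ cannot be increased.

The integral in $Z$ is a truncated Hilbert transform. Zygmund's inequality bounds the Hilbert transform of a probability density in terms of its entropy, and Pichorides found the sharp coefficient \cite{pichorides}. Tracial noncommutative versions are known \cite{randria}. In Appendix C we prove a version for families of quantum states, in which the von Neumann entropy of the mean state appears with the sharp coefficient. We deduce Theorem~\ref{lower} in Appendix D.

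For nondecreasing hazards, the upper and lower bounds give nearly the same criterion, with no smoothness assumed (Appendix D).

\begin{theorem}\label{monotone}
Let a renewal process have $\tau=\infty$ and a nondecreasing hazard rate. An exact predictor, possibly of infinite cost, exists if and only if $\omega(0^+)=0$. Moreover,
\begin{align*}
\int_0^1\omega(\delta)\frac{d\delta}{\delta}<\infty&\implies M_q<\infty\\
&\implies\omega(\delta)=O\!\left(\frac1{\log(1/\delta)}\right).
\end{align*}
\end{theorem}

{\bf Classical predictors.} A classical memory with countably many states can keep time only through random jumps. It may stall for a long time, and it may reach any accessible state arbitrarily early. The packet \eqref{packet} does neither. This is the source of the quantum advantage.

\begin{theorem}\label{classical}
(i) If a renewal process has an exact classical predictor, then $\phi>0$ almost everywhere on $(0,\infty)$, and $\Phi(t)\ge\exp(-C(1+t^2))$ for some $C$.

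(ii) If $h$ is Lipschitz on $[0,\infty)$ and $\inf h>0$, then $M_c<\infty$.
\end{theorem}

The proof is in Appendix E. Part (ii) shows that an $\varepsilon$-machine of infinite entropy does not by itself rule out a classical predictor of finite entropy.

We can now prove Theorem~\ref{main}. If an exact predictor exists, Theorem~\ref{obstruction} gives $\tau=\infty$. By monotonicity, it also gives $h(t)\le-\ln\Phi(t+1)\le Ce^{C(t+1)}$. If the predictor is classical, Theorem~\ref{classical}(i) gives $th(t)\le-\ln\Phi(2t)=O(t^2)$.

Conversely, let $\tau=\infty$. The age has an exponential tail because $h\ge h(0)$. If $\ln h=O(t)$, the limit of $h'/h$ is finite, so $\ln h$ is Lipschitz and Corollary~\ref{sufficient} applies. If $h=O(t)$, the limit of $h'$ is finite and Theorem~\ref{classical}(ii) applies.

{\bf Examples.} We give four examples. The calculations are in Appendix F.

The first is the waiting time uniform on $[0,1]$, which the simulator of Ref.~\cite{eg} reproduces with about $1.28$ qubits. By Theorem~\ref{obstruction}, every predictor has worst-case error at least $1/2$. The difficulty persists when rare ages are discounted. The infimal cost of a quantum predictor with mean error at most $\varepsilon$ is
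\begin{equation}\label{uniform}
\tfrac12\log(1/\varepsilon)+O(\log\log(1/\varepsilon))\qquad(\varepsilon\to0).
\end{equation}
A logarithmic divergence with precision, which quantum simulation removes, thus returns for quantum prediction.

The second is the delayed Poisson process of Ref.~\cite{eg}, whose hazard is zero during a rest period and constant afterwards. Corollary~\ref{sufficient} gives $M_q<\infty$, while Theorem~\ref{classical}(i) excludes every exact classical predictor. The same holds for the Gompertz law $h(t)=e^t$ and for the Weibull laws $\Phi(t)=\exp(-t^k)$ with $k>2$. For these processes the infinite advantage holds for prediction, even against randomised classical devices.

The third tests our quantitative bounds. Take $h(t)=e^t$ for $t<s$ and $h(t)=2e^t$ for $t\ge s$. Then Eq.~\eqref{upper} and Theorem~\ref{lower} give
\begin{equation}\label{step}
M_q=\tfrac14s\log e+O(\log s)\qquad(s\to\infty).
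\end{equation}
For this family, a single packet of random width is optimal among all quantum predictors to leading order.

The fourth is not a renewal process. Consider a stationary spike train that cannot fire while $A_1\le\tau_R$, where $\tau_R>0$, and otherwise fires at rate
\begin{equation}\label{neuron}
f\Big(\sum_{i\ge1}k(A_i)\Big).
\end{equation}
Let $f$ be Lipschitz, bounded, and bounded away from zero. Let the kernel $k$ have bounded variation and decay exponentially. The future may now depend on the exact ages of infinitely many spikes. Theorem~\ref{construction} nevertheless gives $M_q<\infty$.

{\bf Discussion.} For quantum devices in continuous time, simulation and prediction are different tasks, and the gap between their costs can be infinite. Prediction has an infinite quantum advantage of its own. Among the processes of Theorem~\ref{main}, it occurs exactly when the hazard grows faster than linearly but at most exponentially.

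These results have limits. The separation between classical and quantum devices concerns exact prediction, and we have not compared their costs at nonzero error. Theorem~\ref{monotone} leaves a borderline undecided, where $\omega(\delta)=O(1/\log(1/\delta))$ but the integral diverges. We count only entropy, and an ideal moving packet needs an unbounded Hamiltonian. Finally, our lower bounds concern predictors, so they do not settle the question of the optimal simulator raised in Ref.~\cite{eg}.

It would be interesting to know how an energy constraint moves the quantum threshold. Another natural problem is the cost of a device that must issue repeated forecasts while it continues to observe.

\section*{Technical Appendix}

{\bf A: Proof of Theorem \ref{obstruction}.} Channels contract the trace distance. If the worst-case error is $e_*$, then for $s\le t<\tau$,
\begin{equation*}
d(P_s,P_t)\le2e_*+d(\rho_s,\rho_t)\le2e_*+d(\rho_0,\rho_{t-s}).
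\end{equation*}
The last term vanishes as $t-s\to0$. This proves (i).

Suppose that $\tau<\infty$, and fix $s$ arbitrarily close to $\tau$. The law $P_t$ is supported on $[0,\tau-t]$. The probability of this interval under $P_s$ vanishes as $t\uparrow\tau$. Thus $d(P_s,P_t)\to1$, which proves (ii).

For (iii), we have $\tau=\infty$ by (ii). Choose $\delta>0$ with $\omega(\delta)\le1/6$. Let $m(t)$ be the least $r$ with $\Phi_t(r)=1/2$. Suppose that $m=m(t)\le\delta$ and $|s-t|\le\delta$. Then
\begin{equation*}
\Phi_t(2m)=\Phi_t(m)\Phi_{t+m}(m)\le\tfrac12\left(\tfrac12+\tfrac16\right)=\tfrac13 .
\end{equation*}
Hence $\Phi_s(2m)\le1/2$, and $m(s)\le2m(t)$. It follows that $m(t)\ge\min\{\delta,m(s)/2\}$ whenever $|s-t|\le\delta$.

By induction, $m(t)\ge c_0 2^{-\lceil t/\delta\rceil}$ with $c_0=\min\{\delta,m(0)\}$. Each step $u\mapsto u+m(u)$ halves $\Phi$. Counting the steps from $0$ to $t$ gives
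\begin{equation*}
-\log\Phi(t)\le1+t\,2^{\lceil t/\delta\rceil}/c_0,
\end{equation*}
which proves (iii).

For (iv), use one packet of width $\delta$ and measure its position in bins of width $\delta$. The outcome confines the age to an interval of length $2\delta$. Sample from $P_s$ for any age $s$ in that interval. The error is at most $\omega(2\delta)$.

By Eq.~\eqref{register} below, the cost is at most $H(\fl{T/\delta})+2.2$. This is finite, because a random integer $N\ge0$ with $\EE\log(1+N)<\infty$ has finite entropy. To see this, compare its law with the distribution $1/((n+1)(n+2))$.

{\bf B: Proofs of Theorem \ref{construction} and Corollary \ref{sufficient}.} Put $\delta_j=2^{-j}\ell$. The memory holds a classical label $j$, drawn with probability $w_j$, and $n_j$ particles. Particle $i$ is in the packet \eqref{packet} of width $\delta_j$ and age $A_i$. Between events all the packets move at unit speed. At an event the oldest is discarded, the others move down one register, and a new packet of age zero is inserted.

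To forecast, measure $j$ and find the bin $[k_i\delta_j,(k_i+1)\delta_j)$ containing each particle. Given $j$ and the past $x$, the outcome $k=(k_i)$ has probability
\begin{equation*}
b_{jk}(x)=\prod_{i\le n_j}g(A_i/\delta_j-k_i),\qquad g(u)=[1-|u|]_+.
\end{equation*}
The set $B_{jk}=\{x:b_{jk}(x)>0\}$ has defect at most $\eta_j$. We ignore outcomes for which it is empty.

The function $g$ satisfies $\sum_k g(u-k)=1$ and
\begin{equation*}
g(u)=\tfrac12g(2u+1)+g(2u)+\tfrac12g(2u-1).
\end{equation*}
Therefore $b_{j-1,k}=\sum_l c_{kl}b_{jl}$, with $c_{kl}\ge0$ and $\sum_kc_{kl}=1$. Whenever $c_{kl}>0$, we have $B_{jl}\subseteq B_{j-1,k}$. At level $-1$ we use a single index, with $b_{-1}=1$.

We construct measures $m_{jl}$ of mass $1-\eta_j$ such that $m_{jl}\le P_x$ for all $x\in B_{jl}$. Start from $m_{-1}=0$. Given level $j-1$, put $\tilde m_{jl}=\sum_kc_{kl}m_{j-1,k}$. This measure has mass $1-\eta_{j-1}$ and lies below each $P_x$ with $x\in B_{jl}$. It thus lies below their greatest lower bound, whose mass is at least $1-\eta_j$. Let $m_{jl}$ be a convex combination of these two measures with mass $1-\eta_j$. Then
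\begin{equation*}
m_{jl}-\tilde m_{jl}=w_j\nu_{jl}
\end{equation*}
for a probability measure $\nu_{jl}$.

On outcome $(j,l)$, the predictor samples from $\nu_{jl}$. The contributions to its output law telescope:
\begin{equation*}
\sum_{j\le J}w_j\sum_lb_{jl}(x)\nu_{jl}=\sum_lb_{Jl}(x)m_{Jl}\le P_x.
\end{equation*}
The mass of this measure is $1-\eta_J\to1$, so the output law is exactly $P_x$. The argument applies to any prescribed family of laws with the same bounds on its defects.

To bound the cost, consider one particle of width $\delta$ and random age $A$. Conditional on $\fl{A/\delta}=k$, it is supported on $[k\delta,(k+2)\delta]$. In the Fourier basis of this interval, its weights do not depend on $A$. They are $1/2$ at frequency zero and $2/(\pi^2n^2)$ at each odd $n\in\mathbb Z$.

Their entropy is $3/2+H_0/2$, where $H_0\approx1.2809$ is the entropy of the weights $8/(\pi^2n^2)$ on the positive odd integers \cite{eg}. Dephasing does not decrease entropy, so the particle has entropy at most
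\begin{equation}\label{register}
H(\fl{A/\delta})+2.2 .
\end{equation}
Subadditivity and $H(\fl{A_i/\delta_j})\le H(\fl{A_i/\ell})+j$ now give Eq.~\eqref{general}.

For Eq.~\eqref{upper}, take $n_j=1$ and $\eta_j=\Omega(2^{1-j}\ell)$. Then $\sum_jjw_j=D$. The geometric distribution maximises entropy at fixed mean, so $H(w)\le\log(1+D)+\log e$.

For the corollary it suffices to show that $\Omega(\delta)=O(\delta)$. Let $K$ be the Lipschitz constant of $\ln h$, and let $s\in[t,t+\delta]$. If $t\ge t_0$, the density of $P_s$ is at least
\begin{equation*}
e^{-K\delta}h(t+r)\exp\Big(-e^{K\delta}\int_t^{t+r}h\Big),
\end{equation*}
which has mass $e^{-2K\delta}$. If $t<t_0$, the density is at least
\begin{equation*}
\big[\phi(t+r)-\mathrm{Var}(\phi;[t+r,t+r+\delta])\big]_+/\Phi(t),
\end{equation*}
where $\mathrm{Var}$ denotes total variation. This has mass at least $1-\delta\,\mathrm{Var}(\phi)/\Phi(t_0)$.

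{\bf C: An entropy bound for the Hilbert transform.} In this appendix only, entropies are in nats. For a matrix $U$, define $\mathcal T(U)_{jk}=-i\,\mathrm{sgn}(k-j)U_{jk}$. The first lemma uses an eigenvalue count familiar from the theory of Volterra operators \cite{gohberg}.

\begin{lemma}\label{triangular}
If $U$ is a finite density matrix with diagonal $q$, then $\frac\pi2\|\mathcal T(U)\|_1\le H(q)+3$.
\end{lemma}

\emph{Proof.} The left side is convex in $U$ and the right side is concave, so we may take $U$ pure. After a diagonal change of phases and the removal of zero rows and columns, $U_{jk}=\sqrt{q_jq_k}$ with all $q_j>0$.

Put $W=\mathcal T(U)$. The matrices $iW\pm U$ are triangular with diagonals $\pm q$. Since $U$ has rank one, $\det(z-iW-aU)$ is affine in $a$. Hence
\begin{equation*}
2\det(z-iW)=\prod_j(z-q_j)+\prod_j(z+q_j).
\end{equation*}
Setting $z=iv$ with $v>0$ gives
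\begin{equation*}
\det(v-W)=\cos\Theta(v)\prod_j(v^2+q_j^2)^{1/2},
\end{equation*}
where $\Theta(v)=\sum_j\arctan(q_j/v)$.

We have $\Theta'<0$ and $0<\Theta(v)<1/v$. The number of eigenvalues of $W$ above $v$ is therefore at most $\Theta(v)/\pi+1/2$, and it is zero for $v\ge b=2/\pi$. The spectrum is symmetric because $W$ is Hermitian and purely imaginary. Integrating the count gives
\begin{equation*}
\frac\pi2\|W\|_1\le1+\int_0^b\Theta(v)dv .
\end{equation*}
Term $j$ of the integral equals
\begin{equation*}
b\arctan\frac{q_j}b+\frac{q_j}2\ln\Big(1+\frac{b^2}{q_j^2}\Big)\le2q_j-q_j\ln q_j .
\end{equation*}
Summing over $j$ proves the lemma. $\square$

\begin{lemma}\label{zygmund}
Let $\rho_\theta$ be a measurable $2\pi$-periodic family of states on a separable Hilbert space, with mean $\sigma$. For $0<\epsilon<\pi$, put
\begin{equation*}
J=\int_0^{2\pi}\frac12\left\|\int_\epsilon^\pi(\rho_{\theta+u}-\rho_{\theta-u})\frac{du}u\right\|_1\frac{d\theta}{2\pi}.
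\end{equation*}
Then $J-\ln(1+J)\le S(\sigma)+c_1$, for a universal constant $c_1$.
\end{lemma}

\emph{Proof.} It suffices to treat finite dimension. Indeed, apply the channel that keeps the span of the first $n$ eigenvectors of $\sigma$ and replaces its complement by one flag state. This does not increase $S(\sigma)$, and the resulting values of $J$ converge to the original one as $n\to\infty$. By restricting to its support, we may assume $\sigma>0$. We may also assume $\epsilon<1/2$, since otherwise $J\le\ln2\pi$.

On the unit disc, define
\begin{equation*}
F(z)=\int_0^{2\pi}\frac{e^{i\theta}+z}{e^{i\theta}-z}\,\rho_\theta\frac{d\theta}{2\pi}=U(z)+iV(z),
\end{equation*}
with $U$ and $V$ Hermitian. The matrix $U$ is a Poisson average of the states, so it is a positive definite density matrix. The spectrum of $F$ thus lies in the open right half-plane, and $\Tr F\ln F$ is analytic. Since $F(0)=\sigma$, the mean of $-\mathrm{Re}\,\Tr F\ln F$ over any circle centred at zero is $S(\sigma)$.

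Fix $z$, and choose an orthonormal basis in which $F(z)$ is upper triangular. Write its diagonal entries as $\lambda_j=q_j+iv_j$. Then $q$ is the diagonal of $U$, and $V=\mathrm{diag}(v)+\mathcal T(U)$. By Lemma~\ref{triangular},
\begin{equation}\label{offdiagonal}
\frac\pi2\|V\|_1\le\frac\pi2\sum_j|v_j|+H(q)+3 .
\end{equation}

Put $y_j=|v_j|/q_j$. The inequality $y\arctan y\ge\pi y/2-1$ gives
\begin{align*}
-\mathrm{Re}(\lambda_j\ln\lambda_j)&=-q_j\ln|\lambda_j|+|v_j|\arctan y_j\\
&\ge\frac\pi2|v_j|-q_j\big[\ln q_j+1+\ln(1+y_j)\big].
\end{align*}
By Jensen's inequality,
\begin{equation*}
\sum_jq_j\ln(1+y_j)\le\ln\Big(1+\sum_j|v_j|\Big)\le\ln(1+\|V\|_1).
\end{equation*}
Sum over $j$ and substitute into Eq.~\eqref{offdiagonal}. The term $H(q)$, which depends on the basis, cancels:
\begin{equation*}
\frac\pi2\|V\|_1\le-\mathrm{Re}\,\Tr F\ln F+\ln(1+\|V\|_1)+4 .
\end{equation*}
Let $Y$ be the mean of $\frac\pi2\|V\|_1$ on the circle of radius $R=1-\epsilon$. Averaging, and using Jensen's inequality again, gives $Y-\ln(1+Y)\le S(\sigma)+4$.

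On this circle, $V$ is the convolution of $\rho$, with respect to $du/2\pi$, with the kernel
\begin{equation*}
Q(u)=\frac{2R\sin u}{\epsilon^2+4R\sin^2(u/2)}.
\end{equation*}
For $|u|\le\epsilon$ we have $|Q(u)|\le2|u|/\epsilon^2$. For $\epsilon<|u|\le\pi$ we have $Q(u)-2/u=O(1+\epsilon^2/|u|^3)$. So $Q$ differs from $(2/u)\mathbf 1_{|u|>\epsilon}$ by a function of uniformly bounded integral norm, and $J\le Y+O(1)$. The function $y-\ln(1+y)$ is increasing with slope at most one, which completes the proof. $\square$

{\bf D: Proofs of Theorems \ref{lower} and \ref{monotone}.} Take an exact predictor, and put $\sigma_L=L^{-1}\int_0^L\rho_tdt$. Then $\bar\rho=\int\mu L\phi(L)\sigma_LdL$. By concavity of the entropy, it suffices to prove
\begin{equation}\label{window}
S(\sigma_L)\ge Z(L)-\log(1+Z(L))-c .
\end{equation}

Fix $s\ge L$ and $\epsilon<L/2$. Larger values of $\epsilon$ give at most one bit in the definition of $Z$. Extend $\rho_t$ periodically from $[0,L)$ to a family $\tilde\rho_t$. For a family $X$ of states or laws, write
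\begin{equation*}
I_X(t,b)=\frac12\left\|\int_0^b\mathbf 1_{u>\epsilon}(X_{t+u}-X_{t-u})\frac{du}u\right\|_1 .
\end{equation*}
Changing $b$ to $b'$ changes this by at most $|\ln(b/b')|$.

For $0<t<L$, put $a=\min\{t,L-t\}$. The families $\tilde\rho$ and $\rho$ agree on $(t-a,t+a)$. Applying $\Lambda_{s-t}$ and then the measurement sends $\rho_{t\pm u}$ to $P_{s\pm u}$. This map contracts the trace norm, so $I_{\tilde\rho}(t,a)\ge I_P(s,a)$. Consequently,
\begin{equation*}
I_{\tilde\rho}(t,L/2)\ge I_P(s,L)-2\ln(L/a).
\end{equation*}
The mean of $\ln(L/a)$ over $t$ is $1+\ln2$. Apply Lemma~\ref{zygmund} with $\theta=2\pi t/L$, take the supremum over $s$ and $\epsilon$, and convert to bits. This gives Eq.~\eqref{window}, and hence Theorem~\ref{lower}.

Now let $h$ be nondecreasing, so that $\Phi_t(y)$ is nonincreasing in $t$. Put
\begin{equation*}
\kappa(\delta)=\sup_{t,y\ge0}[\Phi_t(y)-\Phi_{t+\delta}(y)]\le\omega(\delta).
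\end{equation*}
We claim that $\Omega\le5\kappa$. Every $P_s$ with $s\in[t,t+\delta]$ has density at least $h(t+r)\Phi_{t+\delta}(r)$. The defect of this interval is therefore at most
\begin{equation}\label{defect}
\int_0^\infty[h(t+\delta+r)-h(t+r)]\Phi_{t+\delta}(r)dr .
\end{equation}
Choose $0=r_0<r_1<\dots$ with $\Phi_{t+\delta}(r_k)=e^{-k}$. Let $\Delta_k$ be the integral of the square bracket over $[r_k,r_{k+1}]$. For $y=r_{k+1}-r_k$,
\begin{equation*}
\Phi_{t+r_k}(y)-\Phi_{t+r_k+\delta}(y)=e^{\Delta_k-1}-e^{-1}\ge\Delta_k/e .
\end{equation*}
So Eq.~\eqref{defect} is at most $e\kappa(\delta)\sum_{k\ge0}e^{-k}\le5\kappa(\delta)$, as claimed.

Thus $\kappa\le\omega\le\Omega\le5\kappa$. The age has an exponential tail, so Theorems~\ref{obstruction} and \ref{construction} give the existence criterion and the first implication of Theorem~\ref{monotone}.

If $M_q<\infty$, Theorem~\ref{lower} gives $Z(L)<\infty$ for some $L>0$. Let $\delta<L$ and $t\ge L$. In the definition of $Z$, take $s=t+\delta/2$ and $\epsilon=\delta/2$. The signed measure there has total mass zero, so half its norm bounds its value on $(y,\infty)$. By monotonicity,
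\begin{equation*}
\Phi_t(y)-\Phi_{t+\delta}(y)\le Z(L)/\log(2L/\delta).
\end{equation*}

For $t<L$ and $y\le L-t$, the same difference is at most $\int_{t+y}^{t+y+\delta}h\le\delta h(2L)$. For $t<L$ and larger $y$, factor both survival probabilities at residual time $L-t$, and add the two bounds. Hence
\begin{equation*}
\kappa(\delta)\le\delta h(2L)+Z(L)/\log(2L/\delta),
\end{equation*}
which proves the second implication.

{\bf E: Proof of Theorem \ref{classical}.} For (i), Theorem~\ref{obstruction} gives $\tau=\infty$. Let $\nu_y$ be the output law in state $y$, so that $P_t=\sum_y\rho_t(y)\nu_y$. Choose $y$ with $\rho_0(y)>0$. Since $p_t(y,y)\to1$ as $t\to0$, and $p_t(y,y)\ge p_{t/n}(y,y)^n$, we have $p_t(y,y)\ge\frac12e^{-qt}$ for some finite $q$.

The law $\nu_y$ is dominated by a multiple of $P_0$, so it gives positive mass to some interval $(b,\infty)$ with $b>0$. Therefore
\begin{equation*}
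\Phi(t+b)/\Phi(t)=P_t((b,\infty))\ge c'e^{-qt}
\end{equation*}
for some $c'>0$. Multiplying these inequalities at $t=0,b,2b,\dots$ gives the Gaussian lower bound.

We next use L\'evy's dichotomy \cite{chung}. For a transition function on a countable set with $p_t(y,y)\to1$, each entry $p_t(y,y')$ is either positive for all $t>0$ or zero for all $t>0$. It follows that all $P_t$ with $t>0$ have the same null sets. So there is a set $G$ such that, for almost every pair $(t,r)$, we have $\phi(t+r)>0$ exactly when $r\in G$. By Fubini's theorem, $\mathbf 1_{\phi>0}$ is almost everywhere constant on $(r,\infty)$ for almost every $r>0$. Thus $\phi>0$ almost everywhere.

For (ii), first consider any family of probability laws $(G_t)_{t\ge0}$ satisfying
\begin{equation}\label{loglip}
G_s\le e^{K|s-t|}G_t\qquad(s,t\ge0),
\end{equation}
with $K\ge1$. We build a countable Markov chain whose readout at time $t$ has law $G_t$, by a telescoping argument of the kind used in Ref.~\cite{nacu}.

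Fix an integer $m>2K$, and put $m_j=2^jm$. Let $N_j$ be the population at time $t$ of a Yule process with $m_j$ founders, in which each individual gives birth at rate one. Put $\theta_j=\ln(N_j/m_j)\ge0$. By the law of large numbers, $\theta_j\to t$ in probability.

Couple these processes so that $N_j$ counts the families of half the founders of $N_{j+1}$. Conditional on $N_{j+1}=n$, the split between the two halves is that of a P\'olya urn started at $(m_j,m_j)$ and run until it has $n$ balls. This conditional law does not depend on $t$.

The proportion in the urn is a bounded martingale whose limit $B$ has law $\mathrm{Beta}(m_j,m_j)$. The function $u\mapsto\max\{(2u)^K,(2u)^{-K}\}$ is convex. Jensen's inequality therefore gives
\begin{equation*}
\EE\big[e^{K|\theta_j-\theta_{j+1}|}\,\big|\,N_{j+1}\big]\le\gamma_j:=\EE e^{K|\ln2B|}.
\end{equation*}
For $|a|\le2K$,
\begin{equation*}
\EE(2B)^a=\frac{2^a\Gamma(m_j+a)\Gamma(2m_j)}{\Gamma(m_j)\Gamma(2m_j+a)}=1+O(1/m_j).
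\end{equation*}
Hence $\EE((2B)^{\pm K}-1)^2=O(1/m_j)$, and $\gamma_j=1+O(2^{-j/2})$.

Put $a_j=\prod_{i\ge j}\gamma_i^{-1}$ for $j\ge0$, with $a_{-1}=0$, and let $w_j=a_j-a_{j-1}$. Then $a_j\uparrow1$ and $w_j=O(2^{-j/2})$. By Eq.~\eqref{loglip}, the measure
\begin{equation*}
w_j\nu_{j,N_j}=a_jG_{\theta_j}-a_{j-1}\EE[G_{\theta_{j-1}}|N_j]
\end{equation*}
is nonnegative, where the last term is absent for $j=0$. It has mass $w_j$, and depends only on $j$ and $N_j$.

The chain draws $j$ with probability $w_j$ and runs the corresponding Yule process. Its readout samples from $\nu_{j,N_j}$. The contributions of the levels up to $J$ sum to $a_J\EE G_{\theta_J}$, which tends to $G_t$ in total variation. The readout is therefore exact.

At a random age $T$ of finite mean, Jensen's inequality gives $\EE\ln N_j\le\ln m_j+\EE T$. The pair $(j,N_j)$ thus has finite entropy.

Now let $b=\frac12\inf h$ and $\tilde h=h-b\ge b$. A sample from $P_t$ is the minimum of two independent times. One is an exponential variable $E$ of rate $b$. The other is the first point of a Poisson process of intensity $\tilde h(t+r)$.

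Let $G^{(k)}_t$ be the law of the first point of this Poisson process in $[k,k+1)$, with an extra outcome for an empty interval. Its density and its atom are
\begin{equation*}
\tilde h(t+r)e^{-\int_{t+k}^{t+r}\tilde h}\qquad\text{and}\qquad e^{-\int_{t+k}^{t+k+1}\tilde h}.
\end{equation*}
Their logarithms are Lipschitz in $t$, with constant $\mathrm{Lip}(h)(1+1/b)$. So Eq.~\eqref{loglip} holds with the same $K$ for every $k$.

At each event, the predictor draws an integer $n$ with the law of $\lceil E\rceil$, and starts $n$ independent copies of the chain. To forecast, it draws $E$ conditional on $\lceil E\rceil=n$. It reads out $G_t^{(0)},\dots,G_t^{(n-1)}$ from the copies, and returns the earliest of these points and $E$. Later intervals are irrelevant because $E\le n$, so the forecast is exact. The cost is at most $H(n)+(\EE n)H(j,N_j)$, which is finite.

{\bf F: Technical details for the examples.} \emph{Uniform waiting times.} The age density is $2(1-t)$, and $P_t$ is uniform on $[0,1-t]$. For the upper bound in Eq.~\eqref{uniform}, put $\ell=\sqrt\varepsilon$ and apply Appendix B to the family $P_{\min\{t,1-\ell\}}$. Its mean error is at most $\Pr(T>1-\ell)=\varepsilon$. Its defects obey $\Omega(\delta)\le\min\{1,\delta/\ell\}$, so $D\le3$. The cost is at most $\log(1/\ell)+O(1)$.

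For the lower bound, take a predictor of finite cost with mean error at most $\varepsilon$, where $\varepsilon$ is small. Divide $[0,1]$ into $N=\fl{(\varepsilon\ln(1/\varepsilon))^{-1/2}}$ equal bins. Let $u_i$ and $e_i$ be the uniform averages of $\rho_t$ and $e(t)$ over bin $i$. The age density on this bin is at least $2(N-i)/N$. Hence
\begin{equation*}
\sum_{i<N}e_i\le\gamma:=\varepsilon N^2/2\le1/\ln N .
\end{equation*}
Put $p_i=2(N-i)/(N(N-1))$ for $i<N$. The same bound on the density, together with concavity, gives
\begin{equation*}
S(\bar\rho)\ge(1-1/N)\,S\Big(\sum_{i<N}p_iu_i\Big).
\end{equation*}

Let $s_i=\sum_{k\le i}p_k$ and $\bar u_i=\sum_{k\le i}p_ku_k/s_i$. Writing $S(\cdot\|\cdot)$ for relative entropy, we have
\begin{multline*}
s_iS(\bar u_i)-s_{i-1}S(\bar u_{i-1})\\
=p_iS(u_i)+p_iS(u_i\|\bar u_i)+s_{i-1}S(\bar u_{i-1}\|\bar u_i).
\end{multline*}
Summing gives $S(\sum_ip_iu_i)\ge\sum_ip_iS(u_i\|\bar u_i)$.

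Let $\alpha_k$ be the probability that the forecast from $u_k$ is at most $2/N$. Then $\alpha_{N-1}\ge1-\gamma$, and $\alpha_k\le2/(N-k)+e_k$ for $k<N$. In particular, $\sum_{k<N}\alpha_k\le2\ln N+3$.

Consider the test that waits for a time $(N-1-i)/N$ and then accepts if the forecast is at most $2/N$. It accepts $u_i$ with probability at least $1-\gamma$. Since $p_k\le2/N$, it accepts $\bar u_i$ with probability at most $(4\ln N+6)/(Ns_i)$. Monotonicity of relative entropy gives
\begin{equation*}
S(u_i\|\bar u_i)\ge(1-\gamma)\log\frac{Ns_i}{4\ln N+6}-1 .
\end{equation*}
Finally, $\sum_ip_i\log s_i\ge\int_0^1\log y\,dy=-\log e$. Thus $S(\bar\rho)\ge\log N-\log\log N-O(1)$, which proves Eq.~\eqref{uniform}.

\emph{Gompertz hazard with a step.} Put $G(r)=\int_0^re^{t+u}du$. At every age in $[t,t+\delta]$, the residual time has density at least
\begin{equation*}
G'(r)\min_{a\in\{1,2\}}a\exp(-ae^\delta G(r)).
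\end{equation*}
This has mass $\frac34e^{-\delta}$, so $\Omega(\delta)\le\frac14+\delta$.

We also use Eq.~\eqref{defect}. The values of $r$ for which $t+r<s\le t+\delta+r$ contribute at most $2\delta e^{s+\delta}$. All other values contribute at most $1-e^{-\delta}$. Hence
\begin{equation*}
\Omega(\delta)\le\delta+\min\{\tfrac14,\,2\delta e^{s+\delta}\}.
\end{equation*}
With $\ell=1$, this gives $D\le\frac14s\log e+O(1)$. The entropy $H(\fl T)$ is bounded uniformly in $s$, so Eq.~\eqref{upper} gives the upper bound in Eq.~\eqref{step}.

For the lower bound, put $y=e^{-s}\ln2$. For $e^{-s}\le u\le s$, we have $\Phi_{s-u}(y)\ge1/2$ and $\Phi_{s+u}(y)\le1/4$. Therefore
\begin{equation*}
Z(L)\ge\tfrac14\log(Le^s)\qquad(e^{-s}<L\le s).
\end{equation*}
The density $\mu L\phi(L)$ is at most a constant times $L\exp(L-e^L)$, uniformly in $s$. Under this density, $|\log L|$ has bounded mean, and the excluded values of $L$ have probability $O(1/s)$. Theorem~\ref{lower} now gives the lower bound in Eq.~\eqref{step}.

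\emph{Spike train.} We use the pasts whose gaps are all at least $\tau_R$, so that $A_i\ge(i-1)\tau_R$. Generate the futures of all these pasts from one unit-rate Poisson process on $[0,\infty)\times[0,\sup f]$. A point is accepted as a spike when it lies below the current firing rate \cite{bremaud}.

Let $B$ be a set of pasts on which the first $n$ ages vary by at most $\delta$. Fix $x_0\in B$, with ages $A_i$. Suppose that another past in $B$ has produced the same spikes as $x_0$ before time $u$. Their firing rates at $u$ then differ by at most
\begin{align*}
\beta(u)={}&(\sup f)\,\mathbf 1_{|A_1+u-\tau_R|\le\delta}+Ce^{-(n+u)/C}\\
&+\mathrm{Lip}(f)\sum_{i\le n}\mathrm{Var}(k;[A_i+u-\delta,A_i+u+\delta]).
\end{align*}
Here the intervals are restricted to $[0,\infty)$, and $C$ depends only on the model. Integration gives $\int_0^\infty\beta=O(n\delta+e^{-n/C})$.

The firing rate for $x_0$ is predictable, so the expected number of Poisson points within vertical distance $\beta(u)$ of it is at most $2\int\beta$. If there are none, all pasts in $B$ produce the same entire future. The law of that future, restricted to this event, lies below every $P_x$ with $x\in B$. Thus $\Omega_n(\delta)=O(n\delta+e^{-n/C})$.

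Take $\ell=1$ and $n_j=j+1$ in Theorem~\ref{construction}. We may choose $\eta_j$ to decay exponentially. Given any history, the wait for the next spike is stochastically dominated by $\tau_R$ plus an exponential variable of rate $\inf f$. The event $A_i>t$ means that the last $t$ units of time contain fewer than $i$ spikes. So $A_i$ is dominated by a sum of $i$ independent such waits. Hence $\EE A_i=O(i)$ and $H(\fl{A_i})=O(1+\log i)$, and the sum in Eq.~\eqref{general} converges.

\begin{thebibliography}{99}
\bibitem{crutchfield} J. P. Crutchfield and K. Young, Phys. Rev. Lett. {\bf 63}, 105 (1989).
\bibitem{shalizi} C. R. Shalizi and J. P. Crutchfield, J. Stat. Phys. {\bf 104}, 817 (2001).
\bibitem{marzen} S. Marzen and J. P. Crutchfield, J. Stat. Phys. {\bf 168}, 109 (2017).
\bibitem{gu} M. Gu, K. Wiesner, E. Rieper, and V. Vedral, Nat. Commun. {\bf 3}, 762 (2012).
\bibitem{eg} T. J. Elliott and M. Gu, npj Quantum Inf. {\bf 4}, 18 (2018); arXiv:1704.04231.
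\bibitem{egg} T. J. Elliott, A. J. P. Garner, and M. Gu, New J. Phys. {\bf 21}, 013021 (2019).
\bibitem{extreme} T. J. Elliott, C. Yang, F. C. Binder, A. J. P. Garner, J. Thompson, and M. Gu, Phys. Rev. Lett. {\bf 125}, 260501 (2020).
\bibitem{coarse} T. J. Elliott, PRX Quantum {\bf 2}, 020342 (2021).
\bibitem{world} J. Lumbreras, H. Ma, J. Thompson, and M. Gu, arXiv:2608.19779 (2026).
\bibitem{thompson} J. Thompson, A. J. P. Garner, V. Vedral, and M. Gu, npj Quantum Inf. {\bf 3}, 6 (2017).
\bibitem{agents} T. J. Elliott, M. Gu, A. J. P. Garner, and J. Thompson, Phys. Rev. X {\bf 12}, 011007 (2022).
\bibitem{ng} K. K. Ng, H. J. Li, M. Gu, and J. Thompson, arXiv:2608.23669 (2026).
\bibitem{janzing} D. Janzing and T. Beth, IEEE Trans. Inf. Theory {\bf 49}, 230 (2003).
\bibitem{kalikow} S. Kalikow, Israel J. Math. {\bf 71}, 33 (1990).
\bibitem{keane} M. S. Keane and G. L. O'Brien, ACM Trans. Model. Comput. Simul. {\bf 4}, 213 (1994).
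\bibitem{nacu} \c{S}. Nacu and Y. Peres, Ann. Appl. Probab. {\bf 15}, 93 (2005).
\bibitem{pichorides} S. K. Pichorides, Studia Math. {\bf 44}, 165 (1972).
\bibitem{randria} N. Randrianantoanina, J. Austral. Math. Soc. Ser. A {\bf 65}, 388 (1998).
\bibitem{gohberg} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space} (American Mathematical Society, 1970).
\bibitem{chung} K. L. Chung, \emph{Markov Chains with Stationary Transition Probabilities}, 2nd ed. (Springer, 1967), Part II.
\bibitem{bremaud} P. Br\'emaud and L. Massouli\'e, Ann. Probab. {\bf 24}, 1563 (1996).
\end{thebibliography}

\end{document}
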